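# Sharp Edge Element Error Estimates for Optimal Control of the Stationary Maxwell System with Gauss Law and a Pointwise Current Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of the stationary Maxwell system by a current density that is both divergence-free and bounded in Euclidean length. The current acts in a Lipschitz polyhedron with connected boundary or in a polyhedral coil inside it. The permittivity is Lipschitz, and the desired field satisfies the Gauss law. Lagrange multipliers need not exist as functions. We prove that the saddle-point-free method of Yousept and Zou, with regularization parameter $\gamma$ and a variationally discretized control, nevertheless converges at algebraic rates. No assumption is made on the optimal current or its active set. Apart from the best approximation errors of the state and adjoint state, the error is $O((\gamma^{2/3}+h^{1/2})|\log h|^{1/2})$ on shape-regular meshes. On graded meshes with $O(h^{-3})$ elements it is $O(\gamma^{2/3}+h^{k/(k+1)})$, where the edge space contains the gradients of the Lagrange elements of degree $k$. The Gauss laws for the current and the state converge in $H^{-1}$ at the same rates. Two examples with a nonzero shift control show that the exponents $2/3$ and $k/(k+1)$ cannot be improved.

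**Key words.** Maxwell equations, Gauss law, control constraints, edge elements, sharp error estimates

**AMS subject classifications.** 49M25, 65N30, 78M10, 78M50

## 1. Introduction

We consider the optimal control problem

$$\text{(P)}\qquad \min\ \frac12\int_\Omega\epsilon|E-E_d|^2\,dx+\frac\kappa2\int_\omega\epsilon|u-u_d|^2\,dx,$$

governed by

$$\operatorname{curl}(\mu^{-1}\operatorname{curl}E)=\epsilon u,\quad \operatorname{div}(\epsilon E)=\rho\ \text{ in }\Omega,\qquad E\times n=0\ \text{ on }\partial\Omega, \tag{1}$$

with two constraints on the applied current density $\epsilon u$:

$$\operatorname{div}(\epsilon u)=0\text{ in }\Omega,\qquad u\in K:=\{u\in L^2(\Omega):|\epsilon u|\le1\text{ in }\omega,\ u=0\text{ in }\Omega\setminus\omega\}. \tag{2}$$

The control region $\omega$ is either $\Omega$ or a coil inside it. The first constraint expresses conservation of charge. The second is the limit on the current that a conductor can carry, scaled to one.

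The numerical analysis has mostly treated one constraint at a time. Divergence-free controls without bounds are studied in [13, 20, 21], and pointwise constraints without the Gauss law in [10, 12]. Antil and Quyen [2] combine the Gauss law with box constraints. Their discrete problems minimize over the exact admissible set, so the projection onto that set remains infinite-dimensional.

This projection is the main difficulty. For (2) it is the stress problem of scalar Hencky plasticity [6], whose dual functional has linear growth. General results for constraints of this kind give multipliers only in $(L^\infty)'$ [15]. Finite elements for perfect plasticity were analyzed in [14]. For the related total variation problem, [3] obtains the rate $h^{1/2}$ assuming a Lipschitz dual solution. Our optimal current need not even belong to $H^1$.

We start from the method of Yousept and Zou [21]. Let $\chi\in H_0^1(\Omega)$ solve $\operatorname{div}(\epsilon\nabla\chi)=\rho$. Problem $(\mathrm P^\gamma)$ drops both Gauss laws and minimizes the same objective over $u\in K$, with $E\in H_0(\operatorname{curl})$ determined by

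$$(\mu^{-1}\operatorname{curl}E,\operatorname{curl}v)+\gamma(\epsilon E,v)=(\epsilon(u+\gamma\nabla\chi),v)\quad\forall v\in H_0(\operatorname{curl}). \tag{3}$$

Problem $(\mathrm P_h)$ discretizes this positive definite equation by edge elements. Without the pointwise bound, and for $\omega=\Omega$, the optimal controls of these problems satisfy the continuous or discrete Gauss law automatically. The rate $\gamma+h^s$, $s>1/2$, in [21] rests on that fact, which is lost when the bound is active.

We determine the rates that take its place. Theorem 4.3 bounds the errors in the control, the state, and their Gauss laws by a constant times

$$(\gamma^{2/3}+h^{1/2})|\log h|^{1/2}+\mathcal E_h\qquad\text{or}\qquad\gamma^{2/3}+h^{k/(k+1)}+\mathcal E_h,$$

on general shape-regular meshes and on graded meshes, respectively. Here $\mathcal E_h$ is the best approximation error of the state and adjoint state. It can be omitted if $\mu$ is Lipschitz. Theorems 5.1 and 5.2 show that both exponents are sharp.

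The proof constructs approximate multipliers with uniformly bounded potentials. We smooth them over a radius that shrinks towards the edges of $\omega$ and then interpolate. Both operations produce errors that we control only in $L^1$. The main point is that these errors enter the optimality inequality quadratically, because the unit ball is uniformly convex. The translation argument in Lemma 3.2 adapts the interior stress regularity technique of Seregin and of Bensoussan and Frehse; see [6]. Smoothing with a variable radius is familiar from [4]. The second example uses the continuous max-flow min-cut principle [19].

As in [21], the desired field must satisfy the Gauss law. Our proof does not cover box constraints, and integrals are assumed to be evaluated exactly. We do not know whether the logarithm is necessary, or whether the lower bounds persist for $u_d=0$.

Section 2 states the assumptions. Section 3 analyzes (P) and $(\mathrm P^\gamma)$, section 4 treats $(\mathrm P_h)$, and section 5 gives the examples.

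## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $(v,w)_\epsilon=(\epsilon v,w)$. Scalar and vector spaces share the same notation. The constants in $\lesssim$ and $\simeq$ may depend on the data and on fixed mesh and degree parameters, but not on $\gamma$, $h$, or the smoothing parameter $t$. The projection of $\mathbb R^3$ onto its closed unit ball is $\pi$.

For a Lipschitz polyhedron $D$, let $r_D$ be the distance to the union of its closed edges. Then $|D\cap\{r_D<s\}|\lesssim s^2$. Define

$$W(D)=\Big\{v\in\bigcup_{q>3}L^q(D):\int_D\big(r_D^{-1}|v|^2+r_D|\nabla v|^2\big)\,dx<\infty\Big\},\qquad r=r_\omega.$$

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron with connected boundary. The coefficients $\epsilon\in W^{1,\infty}(\Omega)$ and $\mu\in L^\infty(\Omega)$ have positive lower bounds, and $\kappa>0$. The data $\rho,E_d\in L^2(\Omega)$ satisfy $\operatorname{div}(\epsilon E_d)=\rho$. One of the following holds.

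- **(I)** $\omega=\Omega$ and $u_d\in W_0$, where $W_0=\{v\in W(\omega):v\times n=0\text{ on the faces}\}$.
- **(II)** $\omega$ is a connected Lipschitz polyhedron with $\overline\omega\subset\Omega$, and $u_d\in W_0+H^1(\omega)$, where $W_0=\{v\in W(\omega):v\cdot n=0\text{ on the faces}\}$.

This assumption is in force throughout. It allows $u_d=0$. Put $\Phi=H_0^1(\Omega)$ in case (I) and $\Phi=H^1(\omega)$ in case (II). The currents $\epsilon u$ allowed by (2) form the set

$$\mathcal C=\{v\in L^2(\omega):|v|\le1,\ (v,\nabla\psi)=0\ \ \forall\psi\in\Phi\}.$$

A Whitney construction covers $\overline D$, with its edges removed, by balls $B_i$ with centers in $\overline D$ and radii $\ell_i$. We can arrange that the balls $4B_i$ have bounded overlap and that each meets at most one face. On $4B_i$ we have $r_D\simeq\ell_i$, and $r_D$ varies by at most a factor of two.

If $4B_i$ meets a face, let $\mathcal R$ be the reflection in its plane and $\mathcal R'$ the linear part of $\mathcal R$. We extend functions and fields to $4B_i$ by $\mp\psi\circ\mathcal R$ and $\mp\mathcal R'v\circ\mathcal R$. For $D=\omega$, we take the minus sign in case (I) and the plus sign in case (II). Coefficients are extended evenly. These extensions commute with the gradient. Elements of $\Phi$ and $W_0$ extend to $H^1(4B_i)$, and elements of $\mathcal C$ extend to divergence-free fields. We use the extensions without changing notation.

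**Lemma 2.2.** *The space $W(D)$ contains $H^1(D)$. It also contains every $v\in H(\operatorname{curl};D)\cap H(\operatorname{div};D)$ with $v\times n=0$ on $\partial D$ or $v\cdot n=0$ on $\partial D$.*

*Proof.* In each case $v\in H^s(D)$ for some $s>1/2$, by [1, Proposition 3.7]. Hence $v\in L^q$ for some $q>3$. In the planes orthogonal to an edge, $H^s$ embeds into $L^p$ for some $p>4$. Hölder's inequality and Fubini's theorem then give $\int|v|^2/r_D<\infty$. This proves the first assertion.

For the second, reflect with the minus sign if $v\times n=0$ and with the plus sign otherwise. The extension has square integrable curl and divergence, so

$$\int_{B_i}|\nabla v|^2\lesssim\int_{2B_i}\big(|\operatorname{curl}v|^2+|\operatorname{div}v|^2+\ell_i^{-2}|v|^2\big).$$

Multiply by $\ell_i$ and sum. ∎

## 3. Mathematical analysis

Let $U=\{u\in L^2(\Omega):\operatorname{div}(\epsilon u)=0\}$ and $X=H_0(\operatorname{curl})\cap U$. Since $\partial\Omega$ is connected, $\|v\|\lesssim\|\operatorname{curl}v\|$ on $X$. For $u\in U$, let $Su\in X$ solve

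$$(\mu^{-1}\operatorname{curl}Su,\operatorname{curl}v)=(u,v)_\epsilon\quad\forall v\in H_0(\operatorname{curl}).$$

The solution of (1) is $\nabla\chi+Su$. By strong convexity, (P) has a unique solution $\bar u$. Set

$$\bar E=\nabla\chi+S\bar u,\qquad\bar p=S(\bar E-E_d),\qquad J=\epsilon\bar u.$$

The solution is characterized by $(\kappa(u_d-\bar u)-\bar p,v-J)\le0$ for all $v\in\mathcal C$.

Since $\epsilon$ is Lipschitz, Lemma 2.2 gives $\bar E,\bar p,\nabla\chi\in W(\Omega)$. On $\omega$ we can therefore write

$$\kappa u_d-\bar p=g+\nabla\vartheta,\qquad g\in W_0,\quad\vartheta\in\Phi,\quad\nabla\vartheta\in W(\omega).$$

In case (I), take $\vartheta=0$. In case (II), the left side lies in $W_0+H^1(\omega)$, and we apply the Helmholtz decomposition and Lemma 2.2 to its $H^1$ part. With $a=\kappa/\epsilon$, the optimality condition becomes

$$J\in\mathcal C,\qquad(G,v-J)\le0\quad\forall v\in\mathcal C,\qquad G:=g-aJ. \tag{4}$$

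### 3.1. Approximate multipliers

This subsection uses only (4), the inclusion $g\in W_0$, and the fact that $a$ is Lipschitz with a positive lower bound. In particular, $G\in L^q(\omega)$ for some $q>3$, and $\int_\omega|G|^2/r<\infty$.

For $\xi\in\mathbb R^3$ and $|v|\le1$, define the complementarity defect

$$\mathcal D(\xi,v)=|\xi|-\xi\cdot v\ge0.$$

For $\xi\ne0$ we have $\mathcal D(\xi,v)\ge\frac12|\xi|\,\big|v-\xi/|\xi|\big|^2$. Hence, for $|v|,|v'|\le1$,

$$|\xi||v-v'|^2\le4\mathcal D(\xi,v)+4\mathcal D(\xi,v'). \tag{5}$$

Since $\xi\cdot(v-v')=\mathcal D(\xi,v')-\mathcal D(\xi,v)$, it follows that

$$\xi\cdot(v-v')+\tfrac14|\xi||v-v'|^2\le2\mathcal D(\xi,v'). \tag{6}$$

**Lemma 3.1.** *For every $r_0\in(0,1/2]$ there is $\varphi\in\Phi$ such that $\Lambda=G+\nabla\varphi$ satisfies*

$$\|\varphi\|_{L^\infty}\lesssim1,\qquad\int_\omega\mathcal D(\Lambda,J)\le r_0,\qquad\int_\omega\frac{|\Lambda|}{(r+r_0)^s}\lesssim\begin{cases}1,&0<s<1,\\|\log r_0|,&s=1.\end{cases} \tag{7}$$

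*The constants depend on $s$ but not on $r_0$.*

*Proof.* The Hahn–Banach theorem and (4) give

$$\inf_{\varphi\in\Phi}\|G+\nabla\varphi\|_{L^1}=\max_{v\in\mathcal C}(G,v)=(G,J).$$

Let $\varphi$ minimize $\|G+\nabla\varphi\|_{L^1}+\nu\|\nabla\varphi\|^2$ over $\Phi$, normalized in case (II) to have median zero. Since $(\Lambda,J)=(G,J)$, the second assertion holds for small $\nu>0$.

For $m\ge0$, put $A_m=\{\varphi>m\}$. Comparison with $\min(\varphi,m)$ gives $\int_{A_m}|\nabla\varphi|\le2\int_{A_m}|G|$. By the Sobolev inequality in $W^{1,1}$,

$$(m'-m)|A_{m'}|^{2/3}\lesssim|A_m|^{1-1/q}\qquad(m'>m).$$

As $1-1/q>2/3$, Stampacchia's iteration [11, Lemma II.B.1] bounds $\varphi$ from above independently of $\nu$. The lower bound is proved in the same way.

Finally, take $\zeta=(r+r_0)^{-s}$. From $(J,\nabla(\zeta\varphi))=0$ we obtain

$$\int\zeta|\Lambda|=\int\zeta\mathcal D(\Lambda,J)+\int\zeta G\cdot J-\int\varphi\nabla\zeta\cdot J\lesssim1+\int_\omega(r+r_0)^{-s-1}.$$

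The volume bound for neighborhoods of the edges completes the proof. ∎

The next lemma shows that translating the multiplier costs only a second order defect.

**Lemma 3.2.** *Let $B$ be a Whitney ball of $\omega$ with radius $\ell$, and let $|z|\le d\le\ell/2$. Then*

$$\begin{aligned}&\int_B\big[\mathcal D(\Lambda(x+z),J(x))+|G(x+z)-G(x)|^2\big]\,dx\\&\qquad\lesssim\int_{4B}\Big[\mathcal D(\Lambda,J)+d^2(1+|\nabla g|^2)+\frac{d^2}{\ell^2}(|G|^2+|\Lambda|)\Big]\,dx.\end{aligned} \tag{8}$$

*Proof.* Denote the right side by $A$. Write $f_z=f(\cdot+z)$ and $\Delta_zf=f_z-f$. Choose $\zeta\in C_c^\infty(2B)$ with $0\le\zeta\le1$, $\zeta=1$ on $B$, and $|\nabla\zeta|\lesssim1/\ell$. Set

$$Q(z)=\int\zeta^2\big[\mathcal D(\Lambda,J_z)+\mathcal D(\Lambda_z,J)+a|\Delta_zJ|^2\big],\qquad Q_*=\sup_{|z|\le d}Q(z)<\infty.$$

We have the identities

$$\Delta_z\Lambda\cdot\Delta_zJ=\mathcal D(\Lambda,J_z)+\mathcal D(\Lambda_z,J)-\mathcal D(\Lambda,J)-\mathcal D(\Lambda_z,J_z),$$

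$$\Delta_z\Lambda+a\Delta_zJ=\Delta_zg-(\Delta_za)J_z+\nabla\Delta_z\varphi.$$

Test the second with $\zeta^2\Delta_zJ$. Since $\Delta_zJ$ is divergence-free,

$$Q(z)\lesssim A+(AQ_*)^{1/2}+\frac1\ell\int\zeta|\Delta_zJ||\Delta_z\varphi|.$$

Now use $|\Delta_z\varphi(x)|\le d\int_0^1(|G|+|\Lambda|)(x+sz)\,ds$. The part containing $G$ contributes at most a constant times $(AQ_*)^{1/2}$.

In the part containing $\Lambda$, substitute $x'=x+sz$ and use $\zeta(x)\le\zeta(x')+cd/\ell$. Up to a constant, the contribution for fixed $s$ is at most

$$\frac d\ell\int\zeta|\Lambda||J_{(1-s)z}-J_{-sz}|+\frac{d^2}{\ell^2}\int_{4B}|\Lambda|.$$

By (5), $\int\zeta^2|\Lambda||J_{(1-s)z}-J_{-sz}|^2\le8Q_*$. The Cauchy–Schwarz inequality thus bounds this contribution by $c(AQ_*)^{1/2}+A$.

Taking the supremum over $z$ gives $Q_*\lesssim A$. Since $|\Delta_zG|\lesssim|\Delta_zg|+|\Delta_zJ|+d$, this proves (8). ∎

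We now smooth $\varphi$. Fix $\beta\in[1/2,1)$ and an integer $k\ge1$. Let $\tilde r\simeq r$ be a regularized distance, smooth off the edges, with $|\nabla^j\tilde r|\lesssim r^{1-j}$ [17, Chapter VI]. For $0<t\le t_0$, define

$$\delta=t\tilde r^{\,\beta},\qquad\sigma=\frac\delta r,\qquad r_0=(Mt)^{1/(1-\beta)},\qquad\tau=\begin{cases}t,&\beta>1/2,\\t|\log t|^{1/2},&\beta=1/2.\end{cases} \tag{9}$$

Then $|\nabla^j\delta|\lesssim\delta r^{-j}$. On $\{r\ge r_0/2\}$ we have $\sigma\le c/M$ with $c$ independent of $M$.

We fix $M\ge1$ so large that $\delta\le\ell_i/2$ on every $B_i$ meeting $\{r\ge r_0\}$. It is enlarged once more in Proposition 4.2. We then choose $t_0$ so small that $r_0\le1/2$ for $t\le t_0$. Note that $r_0\lesssim t^2$.

Take $\varphi$ and $\Lambda$ from Lemma 3.1. Let $\eta(y)=c_k(1-|y|^2)_+^{2k}$ have integral one. For $x\in\overline\omega$ with $r(x)\ge r_0$, put

$$\langle f\rangle(x)=\int\eta(y)f(x+\delta(x)y)\,dy,\qquad[f](x)=\int_{|y|<2}|f(x+\delta(x)y)|\,dy.$$

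These averages use the reflections of section 2 and do not depend on the choice of a Whitney ball containing $x$.

We call $\psi\in\Phi$ *admissible at scale $t$* if

$$|\psi|\lesssim1,\qquad|\nabla\psi|\lesssim t^{-1}(r+r_0)^{-\beta}\quad\text{in }\omega, \tag{10}$$

and, for almost every $x$ with $r(x)>3r_0$,

$$|\nabla\psi-\langle\nabla\varphi\rangle|(x)\lesssim\int_{|y|<2}\big(\sigma\eta(y)^{1/2}+\sigma^2\big)|\nabla\varphi(x+\delta y)|\,dy. \tag{11}$$

Here $\sigma$ and $\delta$ are evaluated at $x$. One admissible function is

$$\psi_t=\min\{1,(r/r_0-1)_+\}\,\langle\varphi\rangle.$$

Indeed, differentiating the kernel and using the bound on $\varphi$ gives (10). In case (I), odd reflection makes $\psi_t$ vanish on the boundary. Estimate (11) follows from $|\nabla\delta|\lesssim\sigma$ and

$$\nabla\langle\varphi\rangle(x)=\int\eta(y)(I+\nabla\delta\otimes y)\nabla\varphi(x+\delta y)\,dy. \tag{12}$$

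**Proposition 3.3.** *If $\psi$ is admissible at scale $t$, then $\|\psi\|_{H^1(\omega)}\lesssim t^{-1/2}$. Moreover, every $v\in L^2(\omega)$ with $|v|\le1$ satisfies*

$$(G+\nabla\psi,v-J)\lesssim\tau^2+\tau\|v-J\|. \tag{13}$$

*Proof.* Put $w=v-J$, so that $|w|\le2$. The set $\omega\cap\{r\le3r_0\}$ has volume $O(r_0^2)$, and $|\nabla\psi|\lesssim1/r_0$ there. It contributes $O(1)$ to $\|\nabla\psi\|^2$ and $O(r_0)=O(t^2)$ to the left side of (13).

On the remaining set, write

$$G+\nabla\psi=\langle\Lambda\rangle+(G-\langle G\rangle)+f,\qquad f=\nabla\psi-\langle\nabla\varphi\rangle.$$

Insert $|\nabla\varphi|\le|\Lambda|+|G|$ into (11) and apply Young's inequality under the integral. This gives

$$|f||w|\le\tfrac14\langle|\Lambda|\rangle|w|^2+c\sigma^2[\Lambda]+c\sigma[G]|w|.$$

We absorb the first term using (6) with $\xi=\Lambda(x+\delta y)$ and $v'=J(x)$. The result is the pointwise inequality

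$$\begin{aligned}(G+\nabla\psi)\cdot w\le{}&2\int\eta(y)\mathcal D(\Lambda(x+\delta y),J(x))\,dy+c\sigma^2[\Lambda]\\&+\big(|G-\langle G\rangle|+c\sigma[G]\big)|w|.\end{aligned} \tag{14}$$

On a Whitney ball $B_i$ meeting $\{r>3r_0\}$ we have $\delta\simeq d_i:=\sup_{B_i}\delta$. Each $\eta$-average of a nonnegative function is therefore bounded by a constant times its mean over translations $|z|\le d_i$. The same holds for $[\,\cdot\,]$ with $|z|\le2d_i$.

Apply Lemma 3.2 with $d=d_i$ and sum over these balls. The integral of (14) is at most $c(A+A^{1/2}\|w\|)$, where

$$A=\int_\omega\Big[\mathcal D(\Lambda,J)+t^2r^{2\beta}(1+|\nabla g|^2)+t^2(r+r_0)^{2\beta-2}(|G|^2+|\Lambda|)\Big].$$

Since $2\beta\ge1$ and $g\in W_0$, estimate (7) with $s=2-2\beta$ gives $A\lesssim\tau^2$. This proves (13).

Finally, (11) implies $|\nabla\psi|\lesssim[\nabla\varphi]$ on $\{r>3r_0\}$. Multiplying by (10) and using (7) with $s=\beta$, we obtain

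$$\int_{r>3r_0}|\nabla\psi|^2\lesssim t^{-1}\int_\omega(r+r_0)^{-\beta}(|\Lambda|+|G|)\lesssim t^{-1}.\qquad∎$$

### 3.2. Sensitivity analysis of $(\mathrm P^\gamma)$

The following setting covers both $(\mathrm P^\gamma)$ and $(\mathrm P_h)$. Let $\Theta\subset H_0^1(\Omega)$ and $N\subset H_0(\operatorname{curl})$ be closed subspaces with $\nabla\Theta\subset N$. Let $R$ be the $(\cdot,\cdot)_\epsilon$-orthogonal projection onto $\nabla\Theta$. Assume that

$$\|v\|\lesssim\|\operatorname{curl}v\|\qquad\forall v\in X_N:=\{v\in N:Rv=0\}. \tag{15}$$

Define $\chi_\Theta\in\Theta$ by $\nabla\chi_\Theta=R\nabla\chi$. By Assumption 2.1, this field also equals $RE_d$. Let $A_\gamma$ be the bilinear form on the left of (3).

We minimize the objective of (P) over $u\in K$, subject to (3) posed in $N$ with $\chi_\Theta$ in place of $\chi$. The unique solution $u^*$ and its state and adjoint state $E^*,p^*\in N$ are characterized by

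$$\begin{aligned}A_\gamma(E^*,v)&=(u^*+\gamma\nabla\chi_\Theta,v)_\epsilon&&\forall v\in N,\\A_\gamma(p^*,v)&=(E^*-E_d,v)_\epsilon&&\forall v\in N,\\\epsilon u^*&=\pi\big(\epsilon(u_d-\kappa^{-1}p^*)\big)&&\text{in }\omega.\end{aligned} \tag{16}$$

For $u\in L^2(\Omega)$, define $S_Nu\in X_N$ by $A_\gamma(S_Nu,v)=(u,v)_\epsilon$ for all $v\in X_N$. The operator $S_N$ is self-adjoint for $(\cdot,\cdot)_\epsilon$, vanishes on $\nabla\Theta$, and is uniformly bounded from $L^2$ to $H(\operatorname{curl})$. Testing (16) separately with $X_N$ and $\nabla\Theta$ gives

$$E^*=\nabla\chi_\Theta+S_Nu^*+\gamma^{-1}Ru^*,\qquad p^*=S_N(S_Nu^*-E_d)+\gamma^{-2}Ru^*. \tag{17}$$

Thus the tracking term contains the penalty $\|Ru\|_\epsilon^2/(2\gamma^2)$ for violating the Gauss law. Set

$$\begin{aligned}\operatorname{Err}={}&\|u^*-\bar u\|+\|E^*-\bar E\|_{H(\operatorname{curl})}+\|\operatorname{curl}(p^*-\bar p)\|\\&+\|\operatorname{div}(\epsilon u^*)\|_{H^{-1}(\Omega)}+\|\operatorname{div}(\epsilon E^*)-\rho\|_{H^{-1}(\Omega)},\\\mathcal E_N={}&\inf_{v\in N}\|\bar E-v\|_{H(\operatorname{curl})}+\inf_{v\in N}\|\bar p-v\|_{H(\operatorname{curl})}.\end{aligned}$$

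**Lemma 3.4.** *Let $0<\gamma\le1$. Suppose that $\tau,b\ge0$ satisfy*

$$(G+\nabla\vartheta,\epsilon u-J)\lesssim\tau^2+\tau\|u-\bar u\|+b\|Ru\|\qquad\forall u\in K. \tag{18}$$

*Then $\operatorname{Err}\lesssim\tau+\gamma b+\gamma+\mathcal E_N+\|\nabla(\chi-\chi_\Theta)\|$.*

*Proof.* We first note, as in [21, Corollary 4.12], that for $w\in U$,

$$\|(S_N-S)w\|_{H(\operatorname{curl})}\lesssim\gamma\|w\|+\inf_{v\in N}\|Sw-v\|_{H(\operatorname{curl})}. \tag{19}$$

Indeed, let $v$ attain the infimum and put $z=v-Rv\in X_N$. Since $RSw=0$, the field $z$ approximates $Sw$ equally well, up to a constant. For $y=S_Nw-z$ we have

$$A_\gamma(y,y)=(\mu^{-1}\operatorname{curl}(Sw-z),\operatorname{curl}y)-\gamma(z,y)_\epsilon,$$

and (15) gives (19).

Next consider

$$d:=S_N(S_N\bar u-E_d)-\bar p=S_N(S_N-S)\bar u+(S_N-S)(\bar E-E_d)-S_N\nabla(\chi-\chi_\Theta).$$

By (19), the $H(\operatorname{curl})$ norms of $(S_N-S)\bar u$ and $d$ are at most $c(\gamma+\mathcal E_N+\|\nabla(\chi-\chi_\Theta)\|)$.

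Put $e=u^*-\bar u$. Then $Re=Ru^*$, and (17) gives

$$\begin{aligned}E^*-\bar E&=\nabla(\chi_\Theta-\chi)+(S_N-S)\bar u+S_Ne+\gamma^{-1}Re,\\p^*-\bar p&=S_N^2e+d+\gamma^{-2}Re.\end{aligned} \tag{20}$$

The last line of (16) implies $(\kappa(u^*-u_d)+p^*,e)_\epsilon\le0$. Hence

$$\kappa\|e\|_\epsilon^2+\|S_Ne\|_\epsilon^2+\gamma^{-2}\|Re\|_\epsilon^2\le(G+\nabla\vartheta,\epsilon e)-(d,e)_\epsilon.$$

Estimate (18) and Young's inequality give the asserted bound for $\|e\|+\gamma^{-1}\|Re\|$. The state and adjoint bounds follow from (20). The two Gauss law residuals are the divergences of $\epsilon e$ and $\epsilon(E^*-\bar E)$, so they obey the same bound in $H^{-1}$. ∎

Inequality (18) always holds with $\tau=1$ and $b=0$, because $K$ is bounded. Thus $\operatorname{Err}\lesssim1$, and it suffices to prove rates when $t\le t_0$.

**Theorem 3.5.** *Under Assumption 2.1, the solution of $(\mathrm P^\gamma)$ satisfies $\operatorname{Err}\lesssim\gamma^{2/3}$ for $0<\gamma\le1$.*

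*Proof.* Take $N=H_0(\operatorname{curl})$, $\Theta=H_0^1(\Omega)$, and $\beta=3/4$. In case (II), extend $\vartheta-\psi_t$ boundedly to $H_0^1(\Omega)$. For $u\in K$,

$$(G+\nabla\vartheta,\epsilon u-J)=(G+\nabla\psi_t,\epsilon u-J)+(\nabla(\vartheta-\psi_t),Ru)_\epsilon.$$

Proposition 3.3 therefore gives

$$(G+\nabla\vartheta,\epsilon u-J)\lesssim t^2+t\|u-\bar u\|+t^{-1/2}\|Ru\|\qquad(0<t\le t_0). \tag{21}$$

Apply Lemma 3.4 with $t=\gamma^{2/3}$. ∎

## 4. Finite element method

Let $\mathcal T_h$, $0<h\le1/2$, be a shape-regular family of conforming tetrahedral meshes of $\Omega$ that resolve $\omega$. Write $h_T=\operatorname{diam}T$ and $r_*=\min(r_\Omega,r_\omega)$. We consider two conditions.

- **(M1)** $h_T\le h$ for all $T$.
- **(M2)** For a fixed $\beta\in(1/2,2/3)$, we have $h_T\lesssim h\,(r_*(x)+h^{1/(1-\beta)})^\beta$ for all $T$ and $x\in T$.

Since $r_*^{-3\beta}$ is integrable, local bisection [18] produces meshes satisfying (M2) with $O(h^{-3})$ elements.

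Let $\Theta_h\subset H_0^1(\Omega)$ be the Lagrange space of degree $k\ge1$. Let $\mathcal{ND}_h\subset H_0(\operatorname{curl})$ be the lowest order Nédélec space of the first family, and put

$$N_h=\mathcal{ND}_h+\nabla\Theta_h.$$

For $k=1$ this is $\mathcal{ND}_h$. For $k=2$ it is the lowest order space of the second family. The discrete Poincaré inequality (15) is known for $k=1$ [4, 9]. It extends to all $k$, since a field with $Rv=0$ minimizes the $\epsilon$-norm in $v+\nabla\Theta_h$.

Problem $(\mathrm P_h)$ is the problem of section 3.2 with $(N,\Theta)=(N_h,\Theta_h)$, and we write $\mathcal E_h=\mathcal E_{N_h}$. The control is discretized variationally in the sense of Hinze [8]. The last line of (16) eliminates it pointwise and leaves a finite system for $(E^*,p^*)$. For $k=1$, $\omega=\Omega$, $u_d=0$, and no bound, this is the discrete system of [21].

### 4.1. Approximation properties

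Put $\hat h=h^{1/2}$ under (M1) and $\hat h=h$ under (M2). In both cases,

$$h_T^2\lesssim\hat h^2\big(h_T+\min_Tr_*\big). \tag{22}$$

**Lemma 4.1.** *We have $\|\nabla(\chi-\chi_{\Theta_h})\|\lesssim\hat h$. There is $\vartheta_h\in\Theta_h|_\omega$ with $\|\vartheta_h\|_{H^1(\omega)}\lesssim1$ and $\|\nabla(\vartheta-\vartheta_h)\|\lesssim\hat h$. If $\mu$ is Lipschitz, then also $\mathcal E_h\lesssim\hat h$.*

*Proof.* Let $(f,D)$ be $(\chi,\Omega)$ or $(\vartheta,\omega)$, and apply the Scott–Zhang operator [16] on $D$. If $\min_Tr_D\ge Ch_T$ with $C$ large, the squared gradient error on $T$ is at most $ch_T^2\int|\nabla^2f|^2$, integrated over the element patch. By (22), this is at most $c\hat h^2\int r_D|\nabla^2f|^2$. On the remaining patches $r_D\lesssim h_T\lesssim\hat h^2$, and stability gives the bound $c\hat h^2\int|\nabla f|^2/r_D$. Summation proves the first two assertions.

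Now let $\mu$ be Lipschitz and $v\in\{\bar E,\bar p\}$. Then $\operatorname{curl}v\in H(\operatorname{curl})\cap H_0(\operatorname{div})$, so both $v$ and $\operatorname{curl}v$ belong to $W(\Omega)$. The quasi-interpolants of [5] into the lowest order Nédélec and Raviart–Thomas spaces with boundary conditions are locally $L^2$-stable and first order accurate. The same two cases therefore bound the $L^2$ best approximation errors of $v$ and $\operatorname{curl}v$ by $c\hat h$. The $L^2$-bounded commuting projections of [4] attain both bounds simultaneously. ∎

Let $I_h$ denote Lagrange interpolation of degree $k$ on $\omega$.

**Proposition 4.2.** *Let $t\le t_0$. Assume either (M1), $\beta=1/2$, and $t\ge h^{1/2}$, or (M2), with the same $\beta$ in (9), and $t\ge h^{k/(k+1)}$. If the fixed constant $M$ is large enough, then $I_h\psi_t$ is admissible at scale $t$.*

*Proof.* For $x\in T$ with $r(x)\ge r_0$, we claim that

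$$h_T\le c\,\delta(x)\sigma(x)^{1/k}, \tag{23}$$

with $c$ independent of $M$. Under (M1), we have $h_T\le t^2\simeq\delta\sigma$. Under (M2), we have $r_0\ge h^{1/(1-\beta)}$, so $h_T\lesssim hr^\beta\lesssim\delta t^{1/k}$, and $t\lesssim\sigma$. This proves (23).

For large $M$, the ratios $h_T/\delta$ and $h_T/r$ are thus as small as we wish on elements meeting $\{r\ge r_0\}$. On all other elements $\psi_t=0$. Elementwise stability of $I_h$ in $L^\infty$ and in the $W^{1,\infty}$ seminorm gives (10). The boundary condition in case (I) is preserved.

Now let $x\in T$ and $r(x)>3r_0$. Then $\psi_t=\langle\varphi\rangle$ on $T$. For $x'\in T$, formula (12) reads $\nabla\psi_t(x')=\int\mathcal K(x',z)\nabla\varphi(z)\,dz$, with

$$\mathcal K(x',z)=\delta(x')^{-3}\eta(y')\big(I+\nabla\delta(x')\otimes y'\big),\qquad y'=\frac{z-x'}{\delta(x')}.$$

Since $|\nabla^j\delta|\lesssim\delta^{1-j}$, differentiation gives

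$$|\nabla_{x'}^k\mathcal K(x',z)|\lesssim\delta(x)^{-3-k}(1-|y'|^2)_+^k.$$

Put $y=(z-x)/\delta(x)$. If $|y'|\le1$, then (23) gives $|y-y'|\lesssim\sigma^{1/k}$ and $|y|<2$. Consequently,

$$(1-|y'|^2)_+^k\lesssim\big(\eta(y)^{1/2}+\sigma\big)\mathbf 1_{\{|y|<2\}}.$$

The interpolation estimate and (23) now yield

$$|\nabla(I_h\psi_t-\psi_t)(x)|\lesssim h_T^k\sup_T|\nabla^{k+1}\psi_t|\lesssim\int_{|y|<2}\big(\sigma\eta(y)^{1/2}+\sigma^2\big)|\nabla\varphi(x+\delta y)|\,dy.$$

Since $\psi_t$ satisfies (11), so does $I_h\psi_t$. ∎

### 4.2. Error estimates

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $k\ge1$, $0<\gamma\le1$, and $0<h\le1/2$. The solution of $(\mathrm P_h)$ satisfies*

$$\operatorname{Err}\lesssim\begin{cases}(\gamma^{2/3}+h^{1/2})|\log h|^{1/2}+\mathcal E_h&\text{under (M1)},\\\gamma^{2/3}+h^{k/(k+1)}+\mathcal E_h&\text{under (M2)}.\end{cases}$$

*If $\mu$ is Lipschitz, the term $\mathcal E_h$ can be omitted.*

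*Proof.* Take $t=\gamma^{2/3}+h^{1/2}$ under (M1) and $t=\gamma^{2/3}+h^{k/(k+1)}$ under (M2). We may assume $t\le t_0$. Choose $\beta$ as in Proposition 4.2 and put $\psi_h=I_h\psi_t$.

The function $\vartheta_h-\psi_h$ has an extension in $\Theta_h$ with $H^1$ norm $O(t^{-1/2})$. In case (I) there is nothing to extend. In case (II), first extend it boundedly to $H_0^1(\Omega)$. Then apply a Scott–Zhang operator whose nodal values in $\overline\omega$ use only data from $\overline\omega$.

For $u\in K$ and $w=\epsilon u-J$, we have

$$(G+\nabla\vartheta,w)=(G+\nabla\psi_h,w)+(\nabla(\vartheta-\vartheta_h),w)+(\nabla(\vartheta_h-\psi_h),Ru)_\epsilon.$$

Since $\hat h\lesssim\tau$, Propositions 3.3 and 4.2 and Lemma 4.1 give (18) with $\tau$ from (9) and $b=t^{-1/2}$. Also $\gamma b\le t$. Lemma 3.4 therefore yields $\operatorname{Err}\lesssim\tau+\mathcal E_h$, which is the stated estimate. The last assertion follows from Lemma 4.1. ∎

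*Remark 4.4.* The choice $\gamma=h$ recommended in [21] preserves these rates for $k=1$ and $k=2$. In general, $\gamma=h^{3k/(2k+2)}$ balances the two terms under (M2).

The same argument gives rates for the standard displacement method in scalar Hencky plasticity. Let $H(\xi)=|\xi|^2/2$ for $|\xi|\le1$ and $H(\xi)=|\xi|-1/2$ otherwise.

**Corollary 4.5.** *Let $g\in W_0$, let $J$ be its $L^2$ projection onto $\mathcal C$, and let $\phi_h$ minimize $\int_\omega H(g+\nabla\phi_h)$ over $\Theta_h|_\omega$. Then $J_h=\pi(g+\nabla\phi_h)$ satisfies $\|J_h-J\|\lesssim(h|\log h|)^{1/2}$ under (M1) and $\|J_h-J\|\lesssim h^{k/(k+1)}$ under (M2).*

*Proof.* Condition (4) holds with $a=1$. Both $J$ and $J_h$ are orthogonal to discrete gradients. The projection inequality for $\pi$ therefore gives

$$\|J_h-J\|^2\le(g-J,J_h-J)=(G+\nabla I_h\psi_t,J_h-J).$$

Apply Propositions 3.3 and 4.2 with $t=h^{1/2}$ or $t=h^{k/(k+1)}$. ∎

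## 5. Examples showing sharpness

In this section $\epsilon=\mu=\kappa=1$ and $\rho=0$. We construct $J\in\mathcal C$ and a field $F$ with $(F,v-J)\le0$ for all $v\in\mathcal C$, and we choose

$$E_d=SJ,\qquad u_d=J+F.$$

Then $\bar u=J$, $\bar E=E_d$, $\bar p=0$, and $G+\nabla\vartheta=F$.

### 5.1. Example 1 with a smooth optimal control

**Theorem 5.1.** *Let $\Omega$ and $\omega$ be as in Assumption 2.1, and let $0<\gamma(h)\le h$. Suppose that the meshes satisfy (M2), or that they are quasi-uniform and $k=1$. Suppose also that in some ball inside $\omega$ we have $h_T\simeq h$, and that the unit normals of the mesh faces there satisfy $|n\times e_1|\ge c>0$ for a fixed unit vector $e_1$. Then there are fixed data, with $u_d$ Lipschitz and $\bar u\in C_c^\infty(\omega)$, such that the solutions of $(\mathrm P_h)$ satisfy*

$$\|u^*-\bar u\|\gtrsim h^{k/(k+1)}/|\log h|$$

*along a sequence $h\to0$.*

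The condition on the normals holds whenever only finitely many normal directions occur.

*Proof.* *Step 1: the data.* Center the coordinates in the given ball, with first axis $e_1$. For small $s$, truncate the function $x_2$ between $\pm(s-|(x_1,x_2)|)_+$ and mollify it to obtain $\Psi$. Multiply $(\partial_2\Psi,-\partial_1\Psi,0)$ by a cutoff in $x_3$ with values in $[0,1]$. This gives $J\in\mathcal C\cap C_c^\infty(\omega)$ with $J=e_1$ on a smaller ball $B$. Fix a nonzero $b\in C_c^\infty(B)$ with $b\ge0$.

For a sequence $h_j\downarrow0$ and a small constant $c_0$ fixed in Step 2, put

$$\delta_j^{k+1}=c_0h_j^k,\qquad d_j=2^{-j}\delta_j,\qquad w_j=d_j\sin(x_1/\delta_j),\qquad w=\sum_{j\ge1}w_j.$$

Then $|\partial_1w|\le1$. The field

$$F=be_1-w\nabla b=b(1+\partial_1w)e_1-\nabla(bw)$$

is Lipschitz and compactly supported. For $v\in\mathcal C$, it satisfies $(F,v-J)=\int b(1+\partial_1w)(v_1-1)\le0$.

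Write $w_{<j}=\sum_{i<j}w_i$. Choose $h_j$ inductively so small that

$$2^{-j}\ge1/|\log h_j|,\qquad h_j\le\delta_j\le h_{j-1},\qquad\|\nabla(bw_{<j}-I_{h_j}(bw_{<j}))\|\le h_j|\log h_j|.$$

From now on write $h,\delta,d$ for $h_j,\delta_j,d_j$. Put $\psi_h=I_h(bw_{<j})$ and $\lambda=b(1+\partial_1w_{<j})\ge0$. Then $\|\nabla\psi_h\|\lesssim1$ and

$$\|F-\lambda e_1+\nabla\psi_h+w_j\nabla b\|\lesssim h|\log h|=o(d). \tag{24}$$

*Step 2: an approximation barrier.* A prime will denote the components orthogonal to $e_1$. We claim that, for large $j$ and every $\xi_h\in\Theta_h$,

$$m:=\|\nabla'(\xi_h+bw_j)\|_{L^1(B)}\gtrsim d. \tag{25}$$

Consider elements $T_1,T_2\subset B$ with a common face $f$. The difference of the two polynomials representing $\xi_h$ vanishes on the plane of $f$. By the condition on the normals, some direction orthogonal to $e_1$ is uniformly transversal to that plane. Integrating in this direction and using inverse inequalities bounds the jumps across $f$ by

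$$\int_f|[\![\partial_1^i\xi_h]\!]|\lesssim h^{-i}\|\nabla'\xi_h\|_{L^1(T_1\cup T_2)}\qquad(1\le i\le k).$$

Choose $z(x_1)$ among $\pm\sin(x_1/\delta)$ and $\pm\cos(x_1/\delta)$ so that $\partial_1^{k+1}z=\delta^{-k-1}\sin(x_1/\delta)$. Put $\zeta=z\,\partial_2^2b$. Integrate by parts $k+1$ times on each element. Since $h\le\delta$ and $\|\nabla'\xi_h\|_{L^1(B)}\lesssim m+d$, we obtain

$$\Big|\int\xi_h\,\partial_1^{k+1}\zeta\Big|\lesssim\sum_{i=1}^kh^{-i}\delta^{i-k}(m+d)\lesssim h^{-k}(m+d).$$

A single integration by parts in $x_2$ gives both

$$\Big|\int(\xi_h+bw_j)\,\partial_1^{k+1}\zeta\Big|\lesssim\delta^{-k-1}m$$

and

$$\int bw_j\,\partial_1^{k+1}\zeta=-d\,\delta^{-k-1}\big(\tfrac12\|\partial_2b\|^2+o(1)\big).$$

Hence $d\le Cm+Cc_0(m+d)$ for large $j$, with $C$ independent of $c_0$. Choosing $c_0\le1/(2C)$ proves (25).

*Step 3: the discrete solution.* Put $e=u^*-J$. By (17), $p^*=p^0+\nabla\phi_h$, where

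$$p^0=S_N(S_Nu^*-SJ),\qquad\nabla\phi_h=\gamma^{-2}Re,\qquad\phi_h\in\Theta_h.$$

Under (M2), Lemma 4.1 gives $\mathcal E_h\lesssim h$. On quasi-uniform meshes, $\mathcal E_h\lesssim h^s$ for some $s>1/2$, by [1] and [21, Lemma 4.9]. In either case, (19) gives $\|p^0\|\lesssim\|e\|+o(d)$.

The projection formula in (16) says that

$$(1+\lambda_h)u^*=J+F-p^0-\nabla\phi_h\quad\text{in }\omega,$$

where $\lambda_h\ge0$ vanishes wherever $|u^*|<1$. Testing with $u^*$ shows that $\int\lambda_h\lesssim1$, because $(\nabla\phi_h,u^*)\ge0$. By (24),

$$e+\lambda_hu^*=\lambda e_1-\nabla(\psi_h+\phi_h)-w_j\nabla b+f_h,\qquad\|f_h\|\lesssim\|e\|+o(d). \tag{26}$$

We have $\lambda_hu^*\cdot e\ge\frac12\lambda_h|e|^2$ and $\lambda e_1\cdot e\le0$. Moreover,

$$-(\nabla(\psi_h+\phi_h),e)\le C\|Re\|-\gamma^{-2}\|Re\|^2\lesssim\gamma^2.$$

Testing (26) with $e$ therefore gives $\int\lambda_h|e|^2\lesssim\gamma^2+d\|e\|+\|e\|^2$.

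On $B$, the transverse part of the left side of (26) is $(1+\lambda_h)e'$. Apply (25) with $\xi_h=\psi_h+\phi_h$, followed by the Cauchy–Schwarz inequality:

$$d\lesssim\int(1+\lambda_h)|e|+\|f_h\|\lesssim\|e\|+(d\|e\|)^{1/2}+o(d).$$

Thus $\|e\|\gtrsim d\gtrsim h^{k/(k+1)}/|\log h|$. ∎

### 5.2. Example 2 with a bottleneck in the coil

**Theorem 5.2.** *There are data satisfying Assumption 2.1(II) for which the solutions of $(\mathrm P^\gamma)$ satisfy*

$$\|E^*-\bar E\|\ge\|R(E^*-\bar E)\|\gtrsim\gamma^{2/3}$$

*for all small $\gamma$. For these data, the current bound in (P) has no Lagrange multiplier in $L^1(\omega)$.*

*Proof.* In the plane, let $K_+$ be the closed triangle with vertices $(0,1)$ and $(\pm1,2)$, and let $K_-=\{x_2\le-1-|x_1|\}$. Set

$$\omega=\big((-40,40)^2\setminus(K_+\cup K_-)\big)\times(0,1),$$

and let $\Omega$ be a cube containing $\overline\omega$. The coil $\omega$ has a neck at $\Sigma=\{0\}\times[-1,1]\times[0,1]$.

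Let $d_\pm$ be the planar distances to $K_\pm$. Choose a smooth planar cutoff $0\le\zeta\le1$ with $\zeta=1$ for $|x|\le10$, $\zeta=0$ for $|x|\ge30$, and $|\nabla\zeta|\le1/10$. Define

$$\Psi=\frac{2\zeta d_-}{d_-+d_+},\qquad J=(\partial_2\Psi,-\partial_1\Psi,0).$$

The function $\Psi$ equals $2$ on the inner planar boundary and $0$ on the outer one. Also $|\nabla J|\lesssim1/r$ and

$$|J|\le\frac2{d_-+d_+}+2|\nabla\zeta|.$$

We have $d_-+d_+\ge2$, with equality only on the neck, and $d_+>7$ wherever $\nabla\zeta\ne0$. Thus $J\in\mathcal C\cap W_0$ and $|J|<1$ off $\Sigma$.

Let $F$ be the gradient of the multivalued function $\theta/(2\pi)$, where $\theta$ is the polar angle about the line $(x_1,x_2)=(0,3/2)$. This field is smooth on $\overline\omega$, curl-free, and has circulation one around the coil.

For small $s$, let $\Sigma_s$ be the component of $\omega\cap\{|x_1|<s\}$ at the neck. The field $(2s)^{-1}e_1\mathbf 1_{\Sigma_s}$ is also curl-free in $\omega$ with circulation one. It therefore differs from $F$ by an element of $\nabla\Phi$. For $v\in\mathcal C$ this gives

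$$(F,v)=\frac1{2s}\int_{\Sigma_s}v_1\le2+O(s).$$

Since $J_1=\partial_2\Psi$, we have $(F,J)=2$. Hence $(F,v-J)\le0$, as required.

An integrable multiplier would satisfy $F=\lambda J+\nabla\phi$ and $\lambda(1-|J|)=0$. Since $|J|<1$ almost everywhere, this would force $F=\nabla\phi$, contradicting its circulation.

To prove the lower bound, choose a nonzero smooth azimuthal field $Z$ about the same line, with a nonnegative amplitude independent of $\theta$. Let its support be a compact set of points with $0<x_3<1$ at distance between $1.4$ and $1.6$ from the line. Then $\operatorname{div}Z=0$ and $(F,Z)>0$.

Near the points where this support meets $\Sigma$, we have $d_-+d_+\ge2(1+x_1^2)^{1/2}$. By compactness,

$$1-|J|\gtrsim\operatorname{dist}(\cdot,\Sigma)^2\quad\text{on }\operatorname{supp}Z.$$

For a large fixed $L$ and small $t$, put $w_t=t^2Z\,\mathbf 1_{\{\operatorname{dist}(\cdot,\Sigma)>Lt\}}$. Then $J+w_t\in K$, and

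$$(F,w_t)\gtrsim t^2,\qquad\|w_t\|\lesssim t^2,\qquad\|Rw_t\|\le\|w_t-t^2Z\|\lesssim t^{5/2}.$$

Let $f^\gamma$ be the reduced objective of $(\mathrm P^\gamma)$. The state formula in (17) gives

$$\begin{aligned}f^\gamma(J+w)-f^\gamma(J)={}&-(F,w)+\tfrac12\|w\|^2+\tfrac12\|S_Nw\|^2\\&+((S_N-S)J,S_Nw)+\frac{\|Rw\|^2}{2\gamma^2}.\end{aligned} \tag{27}$$

By (19), $\|(S_N-S)J\|\lesssim\gamma$. For $w=w_t$, the right side of (27) is therefore at most $-ct^2+C(t^4+\gamma t^2+t^5/\gamma^2)$. Taking $t$ to be a small fixed multiple of $\gamma^{2/3}$ makes it at most $-c\gamma^{4/3}$.

By optimality, the same bound holds for $w=e:=u^*-J$. Since $\|e\|\lesssim\gamma^{2/3}$ by Theorem 3.5, identity (27) implies $(F,e)\gtrsim\gamma^{4/3}$. Now apply (21) with $t=s\gamma^{2/3}$:

$$\gamma^{4/3}\lesssim(s^2+s)\gamma^{4/3}+s^{-1/2}\gamma^{-1/3}\|Re\|.$$

For a sufficiently small fixed $s$, this gives $\|Re\|\gtrsim\gamma^{5/3}$. By (20), $R(E^*-\bar E)=\gamma^{-1}Re$, which proves the theorem. ∎

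In this example the gradient part $\gamma^{-2}Re$ of the adjoint state has norm of order $\gamma^{-1/3}$. This is why $\operatorname{Err}$ contains only the curl of the adjoint error. The potential of that gradient plays the role of the displacement in plasticity, where it is well known to develop jumps [6, 7].
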